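\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Bayesian Quantile Regression at the Cost of a Gaussian Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard samplers for Bayesian quantile regression pass through all $n$ observations at every iteration, and the usual guarantees for exact subsampling require a smooth loss. We show that neither the passes nor the smoothness are needed. After a one-off preprocessing, the posterior of $d$ coefficients can be sampled to any inverse-polynomial accuracy by reading $O(d\log^{7/2}n)$ observations and performing $O(d^2\log^{7/2}n)$ operations per effective draw. Up to the logarithm, this is the usual cost of a draw from a $d$-dimensional Gaussian. The bound covers the asymmetric Laplace posterior and its kernel-smoothed versions, uniformly over bounded bandwidths. It allows heteroscedastic errors without moments and, for sub-Gaussian designs, dimension of order $n/\log^6n$. Methodologically, we combine residual screening with a bouncy particle sampler. Theoretically, we prove that the posterior covariance is at most of the classical order in every direction, without a Gaussian approximation. A lower bound shows that, for the check loss, a sampler using the same screening information must read at least $d/25$ responses.
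\end{abstract}

\section{Introduction}

Quantile regression (Koenker \& Bassett, 1978) describes how covariates act on the whole distribution of a response. Its Bayesian version usually rests on the asymmetric Laplace working likelihood (Yu \& Moyeed, 2001), fitted by data augmentation (Kozumi \& Kobayashi, 2011). Liu, Li, and Pang (2025) identify the kink of the check loss as a central computational obstacle. They replace that loss by the convolution-smoothed loss of Fernandes, Guerre, and Horta (2021) and He, Pan, Tan, and Zhou (2023), and run Hamiltonian Monte Carlo. Their computational evidence is numerical. It leaves open what a posterior draw has to cost, and whether smoothing is needed to make it cheap.

Complexity theory for these posteriors has relied on closeness to a Gaussian. Belloni and Chernozhukov (2009) obtain order $d^2$ random walk iterations, and Tang and Yang (2022) obtain order $d^{1/3}$ Metropolis-adjusted Langevin iterations. Both assume a warm start and restrict $d$ to a fractional power of $n$. Each iteration costs order $nd$ operations, as does each leapfrog step of Hamiltonian Monte Carlo.

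Subsampling with control variates can remove the factor $n$ (Bierkens, Fearnhead, \& Roberts, 2019; Cornish et al., 2019; Prado, Nemeth, \& Sherlock, 2024; see Bierkens, 2026, for a survey). These analyses use bounds on second or higher derivatives of each log-likelihood term. Such bounds do not exist for the check loss, and they diverge for the smoothed loss as the bandwidth vanishes. Zhao and Tang (2026) treat non-smooth losses through a subsampled approximation to the posterior. We know of no earlier mixing guarantee for the quantile regression posterior itself that gives a cost per effective draw sublinear in $n$ in growing dimension.

We prove such a guarantee. Computationally, an effective draw needs $O(d\log^{7/2}n)$ observations and $O(d^2\log^{7/2}n)$ operations (Theorem~\ref{thm:main}). Up to logarithms, this is smaller by a factor $n/d$ than the cost of a \emph{single} full-data gradient. The result holds with the same constants when the bandwidth is zero. For the check loss, the order $d$ for the number of observations read is optimal in a natural access model (Theorem~\ref{thm:lower}).

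Methodologically, we linearize each loss outside a short window of fitted values and add up the linear parts once. This is a Bayesian counterpart of the preprocessing of Portnoy and Koenker (1997). The remainder is handled by a local bouncy particle sampler (Peters \& de With, 2012; Bouchard-C\^ot\'e, Vollmer, \& Doucet, 2018) with a constant force between reflections (Vanetti et al., 2017). Its spectral gap can be bounded through the operator norm of one matrix, however many observations contribute to it.

Theoretically, the main difficulty is to control a posterior whose log-density may be piecewise linear, when $d$ is almost as large as $n$. A bound on the curvature uniform over the parameter space would lose powers of $d$. We condition instead on a \emph{posterior draw} and show that the responses remain random enough for a matrix martingale inequality. The kinks near a typical draw therefore supply curvature in every direction. A trace inequality turns this into a bound on the posterior covariance (Theorem~\ref{thm:cov}).

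Section~\ref{sec:framework} defines the model and the screening step. Section~\ref{sec:geometry} studies posterior concentration. Section~\ref{sec:mcmc} gives the sampler and its complexity, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:discussion} discusses limitations. Proofs and the full algorithm are in the appendices.

\section{The screened quantile regression framework}\label{sec:framework}

\subsection{The smoothed likelihood and posterior}

Let $y_1,\dots,y_n$ be responses, and let the design matrix $\mathcal X$ have rows $x_i^\top$ and rank $d$. For $\tau\in(0,1)$ put $\rho_\tau(e)=e(\tau-\mathbb I(e<0))$. Let $\xi$ be an auxiliary variable whose density is the kernel $K$, with $\E|\xi|<\infty$. For a bandwidth $h\ge0$ define
\[
L_h(e)=\E\rho_\tau(e-h\xi),\qquad S(\beta)=\sum_{i=1}^nL_h(y_i-x_i^\top\beta).
\]
The loss $L_h$ is convex and $1$-Lipschitz. Given a scale $\theta>0$, the posterior is
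\begin{equation}\label{eq:post}
\pi(\beta)\propto e^{-U(\beta)},\qquad
U(\beta)=\theta S(\beta)+\tfrac12(\beta-\beta_\pi)^\top P(\beta-\beta_\pi),
\end{equation}
where $P\succeq0$ is the prior precision. The flat prior is $P=0$, and the asymmetric Laplace likelihood is $h=0$. We write $\pi_y$ when the dependence on the responses matters.

One QR decomposition, costing $O(nd^2)$, changes coordinates so that
\[
\mathcal X^\top\mathcal X=I .
\]
We use these coordinates throughout. Thus $|x_i|^2$ is the leverage of observation $i$, where $|\cdot|$ is the Euclidean norm. Write $P=\sum_{i=n+1}^mx_ix_i^\top$ with $m\le n+d$. Then
\[
U(\beta)=\sum_{i=1}^mV_i(x_i^\top\beta),
\]
with $V_i(t)=\theta L_h(y_i-t)$ for $i\le n$ and $V_i(t)=(t-x_i^\top\beta_\pi)^2/2$ for $i>n$. Zero rows are ignored, and $u_i=x_i/|x_i|$. The symbol $V_i'$ denotes the right derivative, so
\begin{equation}\label{eq:score}
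V_i'(t)=\theta\{\PP_\xi(y_i-h\xi\le t)-\tau\},\qquad i\le n .
\end{equation}

\subsection{Technical foundation: Screening by windows}

Given an anchor $a\in\R^d$ and a radius $r>0$, give term $i$ the window
\[
J_i=(\,x_i^\top a-r|x_i|,\ x_i^\top a+r|x_i|\,].
\]
Its weight records the change of slope across the window:
\[
w_i(a,r)=|x_i|\bigl\{V_i'(x_i^\top a+r|x_i|)-V_i'(x_i^\top a-r|x_i|)\bigr\},\qquad
W(a,r)=\sum_{i=1}^mw_i(a,r)\,u_iu_i^\top .
\]
For $h=0$, an observation has positive weight only if $y_i\in J_i$. The matrix $W(a,r)/(2r)$ is a finite-difference substitute for the Hessian. Inclusion of windows gives
\begin{equation}\label{eq:mono}
W(a,r)\preceq W(a',r')\qquad\text{whenever } r'\ge r+|a-a'| .
\end{equation}

Let $\bar V_i$ equal $V_i$ on $J_i$ and continue linearly beyond each endpoint, with the slope $V_i'$ at that endpoint. It is convex and $\bar V_i\le V_i$. The \emph{screened posterior} is $\bar\pi\propto e^{-\bar U}$, where $\bar U(\beta)=\sum_i\bar V_i(x_i^\top\beta)$. Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $x_i^\top\beta$ under $\pi$.

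\begin{proposition}[Screening error]\label{prop:screen}
There is a universal $C_0$ with the following property. Let $0<\delta\le1/100$, and suppose that each $J_i$ contains the interval $\mu_i\pm C_0\sigma_i\log(m/\delta)$. Then $\bar\pi$ is proper, and
\[
\pi\le(1+\delta)\bar\pi,\qquad \|\pi-\bar\pi\|_{TV}\le\delta,\qquad
\Cov(\bar\pi)\preceq441\Cov(\pi).
\]
\end{proposition}
\noindent The proof is in Appendix A.1.

\section{Posterior concentration in growing dimension}\label{sec:geometry}

Proposition~\ref{prop:screen} permits a logarithmic radius provided that $\sigma_i=O(|x_i|)$. We now prove this bound. The design is deterministic, and $\ell=\log n$.

\begin{assumption}[Regularity conditions]\label{as:main}
There are $A\ge1$ and a deterministic $\beta_*\in\R^d$ such that the following hold.
\begin{enumerate}[label=\textbf{\textup{(A\arabic*)}}]
\item \textbf{Design:} $|x_i|^2\le\ell^{-5}$ for $i\le n$, and $\sum_{i\in\mathcal I}x_ix_i^\top\preceq\ell^{-1}I$ for every set $\mathcal I$ of at most $d\ell^2$ observations.
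\item \textbf{Errors:} The variables $\varepsilon_i=y_i-x_i^\top\beta_*$ are independent. Their densities $f_i$ have total variation at most $A$ and satisfy $f_i\ge1/A$ on $[-1/A,1/A]$.
\item \textbf{Centering:} $\bigl|\sum_{i\le n}\{\PP(\varepsilon_i-h\xi\le0)-\tau\}x_i\bigr|^2\le Ad$.
\item \textbf{Scale and bandwidth:} $1/A\le\theta\le A$ and $\PP\{|h\xi|\le1/(4A)\}\ge A^{-2}$.
\item \textbf{Prior:} $P\preceq AI$ and $(\beta_*-\beta_\pi)^\top P(\beta_*-\beta_\pi)\le Ad$.
\end{enumerate}
\end{assumption}

\begin{remark}[Scope of the conditions]
Condition (A1) holds for every design with leverages at most $1/(d\ell^5)$. It also holds with probability tending to one when $n\ge Cd\ell^6$ and the raw rows are i.i.d.\ with bounded sub-Gaussian norm after standardization by their second moment matrix. Indeed, Vershynin (2012, Theorem 5.39) and a union bound give leverages $O((d+\ell)/n)$ and subset norms $O(d\ell^3/n)$.

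Condition (A2) allows heteroscedasticity and Cauchy tails. The left side of (A3) is zero if $h=0$ and the linear quantile model is correct. It is also zero if $\beta_*$ minimizes the expected loss, so misspecification is allowed. It is $O(nh^4)$ for a correct model with uniformly Lipschitz densities and a symmetric kernel of finite variance. For large $A$, (A4) covers $h=0$ and any bounded range of bandwidths for the Gaussian, uniform, Epanechnikov and triangular kernels.
\end{remark}

From now on fix $q\ge2$ and put $\delta=n^{-2q-1}$. The positive constants $c,C,C_1,\dots$ depend only on $(A,q)$, and $n$ exceeds a threshold depending only on $(A,q)$. Set $r_0=1/\{4\log(1/\delta)\}$.

\begin{proposition}[Curvature near a posterior draw]\label{prop:curv}
Under Assumption~\ref{as:main}, generate $y$ and then $\beta\sim\pi_y$. For each deterministic $r\ge r_0$ and unit vector $u$, each of the following holds with probability at least $1-3\delta^3$:
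\begin{enumerate}[label=\textup{(\roman*)}]
\item $W(\beta,r)\preceq CrI$;
\item $U(\beta+u)+U(\beta-u)-2U(\beta)\le C$;
\item $W(\beta,r_0)\succeq cr_0I$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Posterior covariance]\label{thm:cov}
Under Assumption~\ref{as:main}, with probability at least $1-2\delta$ over the responses,
\[
\Cov(\pi)\preceq CI .
\]
In the original coordinates, $\Cov(\pi)\preceq C(\mathcal X^\top\mathcal X)^{-1}$.
\end{theorem}
\noindent Both results are proved in Appendix A.2.

\begin{remark}[Beyond contraction rates]
A contraction rate controls the trace of the covariance, which leaves a factor $d$ in any one direction. Theorem~\ref{thm:cov} removes that factor for all linear contrasts at once. For $h=0$ and a flat prior, it does so although the Hessian of $U$ vanishes almost everywhere.
\end{remark}

\section{Bayesian inference via subsampled MCMC}\label{sec:mcmc}

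\subsection{The transition and its spectral gap}

Fix $(a,r)$ and abbreviate $w_i=w_i(a,r)$. Let $\alpha_i$ be the value of $V_i'$ at the left endpoint of $J_i$, and define
\[
g=\sum_i\alpha_ix_i,\qquad c_i(\beta)=|x_i|\{\bar V_i'(x_i^\top\beta)-\alpha_i\}\in[0,w_i].
\]
Then $\nabla\bar U=g+\sum_ic_iu_i$ almost everywhere. Let $\gamma>0$ satisfy $W(a,r)\preceq\gamma I$.

One \emph{ideal step} draws a velocity $v\sim\mathcal N(0,I)$ and an independent exponential time of mean $1/\gamma$. During that time the state follows $\dot\beta=v$, $\dot v=-g$. For each $i$, at rate $c_i(\beta)(u_i^\top v)_+$, the velocity is reflected:
\[
v\longmapsto v-2(u_i^\top v)u_i .
\]
The step returns the final position.

The \emph{implemented step} has a threshold $\kappa\ge1$. It proposes reflections at rate $\kappa\sum_iw_i$, selects $i$ with probability proportional to $w_i$, reads that one observation, and accepts with probability
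\begin{equation}\label{eq:accept}
\min\bigl\{1,\ c_i(\beta)(u_i^\top v)_+/(\kappa w_i)\bigr\}.
\end{equation}
As in Mangoubi and Vishnoi (2019), we save a factor $\sqrt d$ by bounding the speed in each direction with high probability instead of deterministically.

Write $C_{\mathrm P}(\bar\pi)$ for the least constant in the Poincar\'e inequality $\Var_{\bar\pi}f\le C_{\mathrm P}(\bar\pi)\E_{\bar\pi}|\nabla f|^2$.

\begin{proposition}[Spectral gap and thinning error]\label{prop:gap}
For any data, suppose that $\bar\pi$ is proper and $W(a,r)\preceq\gamma I$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The ideal step is reversible for $\bar\pi$ and positive semidefinite on $L^2(\bar\pi)$. Its spectral gap is at least $1/\{6+32\gamma^2C_{\mathrm P}(\bar\pi)\}$.
\item An implemented step makes at most $\kappa d$ proposals in expectation. From an initial density at most $M\bar\pi$, a run of $k$ implemented steps can be coupled to the ideal run with failure probability at most $Mkd\,e^{-\kappa^2/2}$.
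\end{enumerate}
\end{proposition}

The proof, in Appendix A.3, uses the standard test function of hypocoercivity theory (Dolbeault, Mouhot, \& Schmeiser, 2015). That method was developed for piecewise deterministic samplers by Andrieu et al.\ (2021) and Lu and Wang (2022). What matters here is that the $m$ reflection terms enter only through $\gamma$.

\subsection{Computational complexity}

The algorithm has two stages, listed in Appendix B. Stage I uses wide windows around a frequentist fit to produce two independent posterior draws. Stage II uses one draw as the anchor of narrow windows and the other as its starting point.

We count real arithmetic operations. A standard random variate or an evaluation of the kernel distribution function has unit cost.

\begin{theorem}[Posterior draws at Gaussian cost]\label{thm:main}
Under Assumption~\ref{as:main}, the following holds with probability at least $1-n^{-q}$ over the responses. Supply the algorithm with any $\tilde\beta$ such that $S(\tilde\beta)\le\min S+d$, and any integer $1\le N\le n^q$.
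\begin{enumerate}[label=\textup{(\roman*)}]
\item Preprocessing, including the initial draw, takes $O(nd^2+d^{9/2}\ell^{9/2})$ expected operations.
\item Each of the $N$ outputs takes $O(d\ell^{7/2})$ expected reads of single observations and $O(d^2\ell^{7/2})$ expected operations.
\item The outputs can be coupled to agree, with probability at least $1-n^{-q}$, with a stationary sequence $\beta^{(1)},\dots,\beta^{(N)}$ whose marginal law is exactly $\pi$ and which satisfies
\[
\bigl|\Cov\{f(\beta^{(j)}),f'(\beta^{(j+k)})\}\bigr|\le2^{-k}\sqrt{\Var_\pi f\,\Var_\pi f'}
\qquad\text{for all }f,f'\in L^2(\pi).
\]
In particular, every square-integrable function of that sequence has effective sample size at least $N/3$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix A.3.

\begin{remark}[Data-driven scale and bandwidth]
Since $q$ is arbitrary, a union bound allows $(\theta,h)$ to be chosen from the data among polynomially many fixed candidates satisfying Assumption~\ref{as:main}. This includes a rounded plug-in scale and cross-validation over a grid.
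\end{remark}

\section{Optimality of the subsample size}\label{sec:lower}

Take $h=0$ and a flat prior. The quantities $g$ and $w_i$ then record only whether each response lies below, inside or above its window. Given the Stage II windows, let $\mathcal Y$ consist of $y$ and all vectors obtained by moving one response $y_i\in J_i$ to another point of $J_i$. All members of $\mathcal Y$ give the same screening information.

Consider a randomized procedure that may depend arbitrarily on the design, the windows and the reference vector $y$. It learns about its input $y'\in\mathcal Y$ only by reading single coordinates. Call it \emph{accurate} if its output is within total variation distance $n^{-2}$ of $\pi_{y'}$ for every $y'\in\mathcal Y$.

\begin{theorem}[Lower bound on data access]\label{thm:lower}
Let Assumption~\ref{as:main} hold with $h=0$ and $P=0$. With probability at least $1-n^{-q}$ over the responses and the Stage II anchor:
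\begin{enumerate}[label=\textup{(\roman*)}]
\item every accurate procedure reads at least $d/25$ coordinates in expectation on input $y$;
\item Stage II, started from $\pi_y$ and run for $O(\ell^4)$ steps, is accurate and makes $O(d\ell^{9/2})$ expected reads.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.4. Perturbing the data to bound subsampling algorithms is an idea of Johndrow, Pillai, and Smith (2020) and Zhang, Cooper, and De Sa (2020). Here an integration by parts shows that the sensitivities of the posterior to single responses add up to at least order $d$.

\section{Discussion}\label{sec:discussion}

The kink of the check loss does not prevent fast posterior computation. With or without smoothing, an effective draw costs $d^2$ operations up to logarithms, in dimension nearly as large as the sample size. The kinks near a posterior draw supply enough curvature to confine the posterior, and a random subset of about $d$ of them is enough to move across it.

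The results have limits. The scale $\theta$ is held fixed during sampling, so the joint posterior of $(\beta,\theta)$ is not covered. The one-off term $d^{9/2}$ and the logarithmic powers have not been optimized, and we make no claim about running times at moderate sample sizes. Theorem~\ref{thm:lower} concerns reads in the stated access model and is not a lower bound on arithmetic. Finally, accurate sampling does not by itself give credible sets their nominal frequentist coverage.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Durmus, A., N\"usken, N., \& Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.}, 31, 2478--2517.

Belloni, A., \& Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.}, 37, 2011--2055.

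Bierkens, J. (2026). Scaling results for piecewise deterministic Monte Carlo: A survey. arXiv:2607.22449.

Bierkens, J., Fearnhead, P., \& Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 47, 1288--1320.

Bouchard-C\^ot\'e, A., Vollmer, S. J., \& Doucet, A. (2018). The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.}, 113, 855--867.

Cordero-Erausquin, D., Fradelizi, M., \& Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 410--427.

Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G., \& Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{ICML}.

Dolbeault, J., Mouhot, C., \& Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 3807--3828.

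Fernandes, M., Guerre, E., \& Horta, E. (2021). Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.}, 39, 338--357.

He, X., Pan, X., Tan, K. M., \& Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics}, 232, 367--388.

Johndrow, J. E., Pillai, N. S., \& Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper 4.

Koenker, R., \& Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46, 33--50.

Kozumi, H., \& Kobayashi, G. (2011). Gibbs sampling methods for Bayesian quantile regression. \emph{J. Stat. Comput. Simul.}, 81, 1565--1578.

Liu, B., Li, K., \& Pang, T. (2025). Bayesian smoothed quantile regression. arXiv:2508.01738.

Lov\'asz, L., \& Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 307--358.

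Lu, J., \& Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 32, 1333--1361.

Mangoubi, O., \& Vishnoi, N. K. (2019). Faster polytope rounding, sampling, and volume computation via a sublinear ``Ball Walk''. arXiv:1905.01745.

McSherry, F., \& Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Peters, E. A. J. F., \& de With, G. (2012). Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E}, 85, 026703.

Portnoy, S., \& Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statist. Sci.}, 12, 279--300.

Prado, E., Nemeth, C., \& Sherlock, C. (2024). Metropolis--Hastings with scalable subsampling. arXiv:2407.19602.

Tang, R., \& Yang, Y. (2022). On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. arXiv:2206.06491.

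Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 262--270.

Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G., \& Doucet, A. (2017). Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yu, K., \& Moyeed, R. A. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.}, 54, 437--447.

Zhang, R., Cooper, A. F., \& De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{NeurIPS}.

Zhao, W., \& Tang, R. (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.
\endgroup

\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}
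\renewcommand{\theequation}{A.\arabic{equation}}

We translate coordinates so that $\beta_*=0$ and $y_i=\varepsilon_i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Besides the Pr\'ekopa--Leindler inequality, which implies that marginals of log-concave laws are log-concave, we use four published results.

\begin{enumerate}[label=\textbf{(T\arabic*)}]
\item A log-concave law on $\R$ with mean $\mu$ and standard deviation $\sigma$ has density at most $1/\sigma$. Its mass outside $\mu\pm s\sigma$ is at most $e^{1-s}$ (Lov\'asz \& Vempala, 2007, Section 5).

\item Every log-concave density $p$ on $\R^d$ has $C_{\mathrm P}(p)\le C\log(2d)\|\Cov(p)\|$, with $C$ universal (Klartag, 2023).

\item Let $Y_i$ be adapted positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$, and put $\bar Y=\sum_i\E[Y_i\mid\mathcal F_{i-1}]$. For $s,t>0$,
\[
\PP\Bigl(\Bigl\|\sum_iY_i-\bar Y\Bigr\|\ge t,\ \|\bar Y\|\le s\Bigr)\le2d\exp\Bigl\{-\frac{t^2}{2b(s+t)}\Bigr\}.
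\]
This follows from the matrix Freedman inequality (Tropp, 2011), because the predictable variation is at most $b\bar Y$.

\item If a process $Z_\beta$ with $Z_0=0$ has increments of sub-Gaussian norm at most $C|\beta-\beta'|$, then $\sup_{|\beta|\le R}|Z_\beta|\le C'R(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 8.1.6).
\end{enumerate}

\subsection*{A.1 Proofs for screening and an analytic lemma}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Let $U_j$ be $U$ with its first $j$ terms replaced by their screened versions, and let $Z_j=\int e^{-U_j}$. We prove by induction that
\[
Z_j\le\{1+\delta/(2m)\}^jZ_0\le(1+\delta)Z_0 .
\]
Assume this for $j-1$. For $k\in\mathbb Z$, let $M_k\in(0,\infty]$ be the integral of $e^{-U_j}$ over the slab
\[
|x_j^\top\beta-\mu_j-20k\sigma_j|\le10\sigma_j .
\]
The Pr\'ekopa--Leindler inequality gives $M_k^2\ge M_{k-1}M_{k+1}$. On the three central slabs $U_j=U_{j-1}\le U$. By Chebyshev's inequality, $M_0\ge0.99Z_0\ge0.98Z_{j-1}$, and so $M_{\pm1}\le0.02Z_{j-1}\le M_0/49$. Hence $M_k\le49^{-|k|}Z_{j-1}$ for all $k$. For large $C_0$, the integral of $e^{-U_j}$ over $\{x_j^\top\beta\notin J_j\}$ is therefore at most $\delta Z_{j-1}/(2m)$. Elsewhere $U_j=U_{j-1}$, which completes the induction.

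Since $\bar U\le U$, we obtain $\pi\le(1+\delta)\bar\pi$ and the total variation bound. Finally, let a linear functional have standard deviations $\sigma$ under $\pi$ and $\bar\sigma$ under $\bar\pi$. An interval of length $20\sigma$ has $\bar\pi$-mass at least $0.98$, so (T1) gives $\bar\sigma\le21\sigma$.
\end{proof}

The next lemma is classical for smooth potentials; see Cordero-Erausquin, Fradelizi, and Maurey (2004). We include the argument because our potentials have kinks.

\begin{lemma}[Bochner identity]\label{lem:bochner}
Let $p\propto e^{-V}$ be a probability density with $V$ finite and convex. For $\varphi\in C_c^\infty(\R^d)$ put $\mathcal L\varphi=\Delta\varphi-\nabla V^\top\nabla\varphi$. Then
\begin{align}
\E_p(\mathcal L\varphi)^2&=\E_p\|\nabla^2\varphi\|_F^2+\int p\,\nabla\varphi^\top\nabla^2V(\mathrm d\beta)\,\nabla\varphi,\label{eq:bochner}\\
\E_p|\nabla\varphi|^2&\le C_{\mathrm P}(p)\,\E_p(\mathcal L\varphi)^2,\label{eq:dual}
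\end{align}
where $\nabla^2V$ is a positive semidefinite matrix measure. The functions $\mathcal L\varphi$ are dense in the mean-zero subspace of $L^2(p)$.
\end{lemma}

\begin{proof}
For smooth $V$, \eqref{eq:bochner} follows from two integrations by parts. Under mollification, $V$ converges locally uniformly, $\nabla V$ converges almost everywhere and locally boundedly, and $\nabla^2V$ converges weakly. So the identity passes to the limit. Inequality \eqref{eq:dual} follows from $\E_p|\nabla\varphi|^2=-\Cov_p(\varphi,\mathcal L\varphi)$.

Suppose that $f\in L^2(p)$ is orthogonal to every $\mathcal L\varphi$. Then $\Delta(fp)=-\operatorname{div}(fp\nabla V)$ in distributions, and $fp\nabla V\in L^2_{\rm loc}$. Elliptic regularity gives $fp\in H^1_{\rm loc}$, hence $f\in H^1_{\rm loc}$. Thus $\E_p[\nabla f^\top\nabla\varphi]=0$ for every compactly supported $\varphi\in H^1$. Taking $\varphi=\chi^2f$ for a cutoff $\chi$ gives $\E_p[\chi^2|\nabla f|^2]\le4\E_p[f^2|\nabla\chi|^2]$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $f$ is constant.
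\end{proof}

\subsection*{A.2 Proofs for posterior concentration}

\begin{lemma}[Localization]\label{lem:local}
Let $R^2=C_1d\ell$ with $C_1$ large. With probability at least $1-\delta^3$ over $y$,
\[
\pi(|\beta|>R)\le\delta^3,\qquad \E_\pi|\beta|^2\le2R^2,
\]
and every $\tilde\beta$ with $S(\tilde\beta)\le\min S+d$ satisfies $|\tilde\beta|\le R$.
\end{lemma}

\begin{proof}
The convex function $D_i(t)=\E\{L_h(y_i-t)-L_h(y_i)\}$ has derivative $\PP(y_i-h\xi\le t)-\tau$. By (A2) and (A4), $D_i''\ge A^{-3}$ for $|t|\le1/(2A)$. If $|\beta|\le R$, at most $4A^2R^2\le d\ell^2$ observations have $|x_i^\top\beta|>1/(2A)$. Hence (A1) gives
\begin{equation}\label{eq:far}
\sum_{i\le n:\ |x_i^\top\beta|>1/(2A)}x_ix_i^\top\preceq\ell^{-1}I\qquad(|\beta|\le R).
\end{equation}
Together with (A3), this yields, for $|\beta|=R$,
\[
\E\{S(\beta)-S(0)\}\ge R^2/(4A^3)-R\sqrt{Ad}.
\]
Since $L_h$ is $1$-Lipschitz and $\mathcal X^\top\mathcal X=I$, Hoeffding's inequality shows that the centered version of $S(\beta)-S(0)$ satisfies (T4). Its supremum over the ball is at most $CR\sqrt{d\ell}$ with probability at least $1-\delta^3$, where $C$ does not depend on $C_1$. For large $C_1$ we obtain $S(\beta)-S(0)\ge R^2/(8A^3)>d$ on the sphere. By convexity,
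\[
S(\beta)-S(0)\ge R|\beta|/(8A^3)\qquad(|\beta|\ge R).
\]
This proves the claim about $\tilde\beta$. With (A4) and (A5), it also gives $U(\beta)-\min U\ge cR|\beta|$ for $|\beta|\ge R$, with $c=1/(16A^4)$.

Contracting by a factor two toward a minimizer of $U$ shows that
\[
\int e^{-(U-\min U)/2}\le2^d\int e^{-(U-\min U)} .
\]
Markov's inequality now gives $\pi(|\beta|>t)\le2^de^{-cRt/2}$ for $t\ge R$. The remaining claims follow for large $C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
The pair $(y,\beta)$ has density $\pi_y(\beta)\prod_if_i(y_i)$. Both $U(\beta)$ and the logarithm of its normalizing integral are $\theta$-Lipschitz in each $y_i$. So $\log\pi_y(\beta)$ is $2\theta$-Lipschitz in each $y_i$. This is the stability property of the exponential mechanism (McSherry \& Talwar, 2007).

Partition $\R$ into cells of length $2/A$, one of which is $B^0=[-1/A,1/A)$. Let $B_i$ be the cell containing $y_i$, and set
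\[
\mathcal F_i=\sigma(\beta,B_1,\dots,B_n,y_1,\dots,y_i),\qquad
\Lambda_i=\frac{\sup_{B_i}f_i}{\int_{B_i}f_i}.
\]
As $y_i$ moves within a cell, $\log\pi_y(\beta)$ changes by at most $4\theta/A\le4$. Given $\beta$, the cells and all other responses, the density of $y_i$ is therefore within a factor $e^4$ of $f_i\mathbb I_{B_i}/\int_{B_i}f_i$. By averaging, the same is true given $\mathcal F_{i-1}$.

Unconditionally, the $\Lambda_i$ are independent. The supremum of $f_i$ on a cell is at most its average plus its variation there, so
\[
\E\Lambda_i\le\sum_B\sup_Bf_i\le3A/2 .
\]

For $i\le n$ and deterministic $s\ge0$, let $\Delta_i(s)=V_i'(x_i^\top\beta+s)-V_i'(x_i^\top\beta-s)$. It is $\mathcal F_i$-measurable and lies in $[0,\theta]$. By \eqref{eq:score},
\begin{equation}\label{eq:upper}
\E[\Delta_i(s)\mid\mathcal F_{i-1}]\le\Delta_i^*(s):=\theta\min\{1,2e^4\Lambda_is\},
\qquad \E\Delta_i^*(s)\le Cs .
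\end{equation}
Suppose that $B_i=B^0$, $|x_i^\top\beta|\le1/(2A)$ and $s\le1/(4A)$. Restricting to $|h\xi|\le1/(4A)$ gives
\begin{equation}\label{eq:lowercond}
\E[\Delta_i(s)\mid\mathcal F_{i-1}]\ge2\theta e^{-4}A^{-3}s .
\end{equation}

\textit{Proof of Part (i).} Let $Y_i=r^{-1}|x_i|\Delta_i(r|x_i|)u_iu_i^\top$, so that $W(\beta,r)/r=\sum_{i\le n}Y_i+2P$. Define $Y_i^*$ in the same way with $\Delta_i^*$. Both have norm at most
\[
b=\theta\ell^{-5/2}/r_0\le C\ell^{-3/2}.
\]
The $Y_i^*$ are independent, and $\sum_i\E Y_i^*\preceq CI$. By (T3), $\bar Y\preceq\sum_iY_i^*\preceq CI$ except with probability $2d\exp(-c\ell^{3/2})$. A second application of (T3) shows that, for any constant $t>0$,
\begin{equation}\label{eq:mart}
\Bigl\|\sum_iY_i-\bar Y\Bigr\|\le t\quad\text{and}\quad\bar Y\preceq CI
\end{equation}
except with probability $o(\delta^3)$. This proves (i), because $P\preceq AI$.

\textit{Proof of Part (ii).} Put $s_i=|x_i^\top u|$ for $i\le n$. By convexity, the second difference is at most $u^\top Pu+\sum_is_i\Delta_i(s_i)$. The summands are at most $\theta\ell^{-5/2}$, and $\sum_is_i\E\Delta_i^*(s_i)\le C\sum_is_i^2=C$. The argument for (i), in dimension one, applies.

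\textit{Proof of Part (iii).} The independent sum $\sum_i\mathbb I(B_i=B^0)x_ix_i^\top$ has mean at least $2A^{-2}I$ and at most $I$, and its terms have norm at most $\ell^{-5}$. By (T3) it is at least $A^{-2}I$ except with probability $o(\delta^3)$. By Lemma~\ref{lem:local}, $|\beta|\le R$ except with probability $2\delta^3$. On these events, \eqref{eq:far} and \eqref{eq:lowercond} give, for $r=r_0$,
\[
\bar Y\succeq2\theta e^{-4}A^{-3}(A^{-2}-\ell^{-1})I .
\]
Now use \eqref{eq:mart} with a small enough constant $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
\textit{Step 1: a set of typical draws.} For every $u$ we have $\E_\pi e^{U(\beta)-U(\beta+u)}=1$. So $U(\beta+u)-U(\beta)\ge-3\log(1/\delta)$ except with probability $\delta^3$. Apply this to $\pm u_i$ and combine it with Proposition~\ref{prop:curv}(ii). Outside an event of probability $O(n\delta^3)$,
\[
U(\beta\pm u_i)-U(\beta)\le C+3\log(1/\delta)\le1/r_0\qquad\text{for all }i\le m .
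\]
Convexity then gives
\begin{equation}\label{eq:shift}
\pi(\beta)\le e\,\pi(\beta+su_i)\qquad\text{for all }i\le m,\ |s|\le r_0 .
\end{equation}
Let $G=G(y)$ be the set of $\beta$ satisfying \eqref{eq:shift}, $W(\beta,r_0)\succeq cr_0I$ and $W(\beta,3r_0)\preceq3Cr_0I$. The joint probability of $\beta\notin G$ is at most $\delta^2$. By Markov's inequality, with probability at least $1-2\delta$ over $y$, both $\pi(G^c)\le\delta$ and the conclusions of Lemma~\ref{lem:local} hold. Fix such a $y$.

\textit{Step 2: a trace inequality.} Take $\varphi\in C_c^\infty$, an index $i$, and a line $s\mapsto\beta(s)=\beta(0)+su_i$. On this line write $\pi(s)$ for the density and $f(s)=u_i^\top\nabla\varphi(\beta(s))$. Let $\nu$ be the second derivative measure of $s\mapsto V_i(x_i^\top\beta(s))$. Then $\nu((s-r,s+r])=w_i(\beta(s),r)$. For $|t-s|\le r_0$,
\[
f(s)^2\le2f(t)^2+2r_0\int_{s-r_0}^{s+r_0}f'(z)^2\dd z .
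\]
Multiply by $\pi(s)$ and integrate against $\nu(\mathrm dt)\dd s$ over $\beta(s)\in G$ and $t\in(s-r_0,s+r_0]$. By \eqref{eq:shift}, we may replace $\pi(s)$ on the right by $e\pi(t)$ or $e\pi(z)$. With $G^+$ the set of points within distance $r_0$ of a point of $G$, we get
\[
\int_{\beta(s)\in G}w_i(\beta(s),r_0)f^2\pi\dd s
\le4er_0\int f^2\pi\dd\nu
+4er_0^2\int_{\beta(z)\in G^+}w_i(\beta(z),2r_0)(f')^2\pi\dd z .
\]
Integrate over all lines parallel to $u_i$ and sum over $i$.

The left side becomes $\E_\pi[\mathbb I_G\nabla\varphi^\top W(\beta,r_0)\nabla\varphi]$, which is at least $cr_0\E_\pi[\mathbb I_G|\nabla\varphi|^2]$. The first term on the right becomes $4er_0$ times the last term of \eqref{eq:bochner}. For the second, \eqref{eq:mono} gives $W(\beta,2r_0)\preceq3Cr_0I$ on $G^+$, so there
\[
\sum_iw_i(\beta,2r_0)(u_i^\top\nabla^2\varphi\,u_i)^2
\le\operatorname{tr}\{\nabla^2\varphi\,W(\beta,2r_0)\nabla^2\varphi\}
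\le3Cr_0\|\nabla^2\varphi\|_F^2 .
\]
Dividing by $r_0$ and using \eqref{eq:bochner} with $V=U$, we conclude that
\begin{equation}\label{eq:trace}
\E_\pi[\mathbb I_G|\nabla\varphi|^2]\le C\,\E_\pi(\mathcal L\varphi)^2 .
\end{equation}

\textit{Step 3: duality.} Lemma~\ref{lem:local} and (T2) give the crude bound $C_{\mathrm P}(\pi)\le Cd\ell^2\le1/\delta$. For a unit vector $u$, split the expectation over $G$ and $G^c$ and apply \eqref{eq:trace} and \eqref{eq:dual}:
\[
\Cov_\pi(u^\top\beta,-\mathcal L\varphi)=\E_\pi[u^\top\nabla\varphi]
\le\bigl\{C+\sqrt{C_{\mathrm P}(\pi)\pi(G^c)}\bigr\}\|\mathcal L\varphi\|_{L^2(\pi)} .
\]
The factor in braces is at most $C+1$. By the density statement in Lemma~\ref{lem:bochner}, $\Var_\pi(u^\top\beta)\le(C+1)^2$.
\end{proof}

\subsection*{A.3 Proofs for the sampler}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\textit{Proof of Part (i).} Let $H(\beta,v)=\bar U(\beta)+|v|^2/2$ and $z_i=u_i^\top v$. The process does not explode, since $|v_t|\le|v_0|+t|g|$ and $c_i\le w_i$.

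Fix a time horizon, the reflection times and their indices. The map from the initial to the final state preserves volume. Under the initial law proportional to $e^{-H}$, the density of the path is proportional to
\[
e^{-H(\beta_0,v_0)}\exp\Bigl\{-\int\sum_ic_i(z_i)_+\dd t\Bigr\}
\]
times the product of the rates just before its reflections. Reverse time and the sign of the velocity. This gives another admissible path with the same rates at its reflections. Its integrated rate is smaller by $\int\sum_ic_iz_i\dd t$, which is exactly the change of $H$ along the original path. The two paths therefore have the same density.

It follows that $\bar\pi\otimes\mathcal N(0,I)$ is invariant and that the ideal step is reversible. Moreover, the $L^2$ generator $\mathcal G$ of the process satisfies $\mathcal G^*=\iota\mathcal G\iota$, where $\iota$ changes the sign of $v$. Norms and inner products of functions below are in this $L^2$ space.

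Let $f=f(\beta)$ have mean zero and norm one, and put $F=(I-\mathcal G/\gamma)^{-1}f$. The quadratic form of the ideal step at $f$ is $\langle f,F\rangle=:1-\eta$. The generator of a contraction semigroup is dissipative, so $\langle f,F\rangle\ge\|F\|^2$. This proves positivity, and also
\[
\|F-f\|^2\le\eta .
\]

Take $b=v^\top\nabla\varphi$ with $\varphi\in C_c^\infty$. Dynkin's formula and the bound on $|v_t|$ show that $b$ is in the domain of $\mathcal G$, with
\[
\mathcal Gb=v^\top\nabla^2\varphi\,v-g^\top\nabla\varphi+Q,\qquad
Q=-2\sum_ic_i(z_i)_+^2\,u_i^\top\nabla\varphi .
\]
Its average over $v$ is $\mathcal L\varphi$, where now $V=\bar U$. The first term has variance $2\|\nabla^2\varphi\|_F^2$ in $v$. To bound the variance of $Q$, note that $W\preceq\gamma I$ implies $|\sum_iw_it_iu_i|^2\le\gamma\sum_iw_it_i^2$ for all real $t_i$. The Gaussian Poincar\'e inequality and $0\le c_i\le w_i$ then give
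\[
\Var_vQ\le16\,\E_v\Bigl|\sum_ic_i(z_i)_+(u_i^\top\nabla\varphi)u_i\Bigr|^2
\le8\gamma\sum_iw_i(u_i^\top\nabla\varphi)^2\le8\gamma^2|\nabla\varphi|^2 .
\]
Thus $\mathcal G^*b=-\iota\mathcal Gb=-\mathcal L\varphi+E$, where $E$ has mean zero given $\beta$. Writing $C_{\mathrm P}=C_{\mathrm P}(\bar\pi)$, Lemma~\ref{lem:bochner} gives
\[
\|E\|\le(\sqrt2+\sqrt8\,\gamma\sqrt{C_{\mathrm P}})\|\mathcal L\varphi\|,\qquad
\|b\|\le\sqrt{C_{\mathrm P}}\,\|\mathcal L\varphi\| .
\]
From $\gamma(F-f)=\mathcal GF$ and $\langle f,E\rangle=0$ we obtain
\[
\langle F,-\mathcal L\varphi\rangle=\langle F-f,\gamma b-E\rangle
\le\sqrt\eta\,(\sqrt2+4\gamma\sqrt{C_{\mathrm P}})\|\mathcal L\varphi\| .
\]
Let $-\mathcal L\varphi\to f$. Then $1-2\eta\le(1-\eta)^2\le\eta(4+32\gamma^2C_{\mathrm P})$, which is the stated gap.

\textit{Proof of Part (ii).} We have $\sum_iw_i=\operatorname{tr}W\le\gamma d$, and a step lasts $1/\gamma$ on average. This gives the number of proposals. The implemented rate is $\min\{c_i(z_i)_+,\kappa w_i\}$, which falls short of the ideal rate by at most $w_i(z_i-\kappa)_+$. Couple the two processes until the ideal one makes a reflection from this excess rate. In stationarity, the expected number of such reflections in $k$ steps is at most $kd\,\E(z-\kappa)_+\le kd\,e^{-\kappa^2/2}$, for standard normal $z$. The given initial law multiplies this bound by at most $M$.
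\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $r_{\rm I}=C_2\ell\sqrt d$ and $r_{\rm II}=C_2\ell$. Fix responses for which Lemma~\ref{lem:local} and Theorem~\ref{thm:cov} hold and
\begin{equation}\label{eq:event}
\pi\{\beta:W(\beta,r)\preceq CrI\}\ge1-\delta\qquad\text{for }r\in\{2r_{\rm I},r_{\rm II}\}.
\end{equation}
By Proposition~\ref{prop:curv}(i) and Markov's inequality, these responses have probability at least $1-4\delta$. The constant in \eqref{eq:event} does not depend on $C_2$.

Since $\sigma_i\le C|x_i|$, Proposition~\ref{prop:screen} applies to any $(a,r)$ with
\begin{equation}\label{eq:cover}
|x_i^\top a-\mu_i|\le(r-C\ell)|x_i|\qquad\text{for all }i .
\end{equation}
In that case (T2) gives $C_{\mathrm P}(\bar\pi)\le C\ell$.

\textit{Stage I.} We have $|\tilde\beta|\le R$ and $|\E_\pi\beta|\le\sqrt2R$. For large $C_2$, the pair $(\tilde\beta,r_{\rm I})$ satisfies \eqref{eq:cover}, and $r_{\rm I}\ge2R$. Some $\beta$ with $|\beta|\le R$ satisfies the bound in \eqref{eq:event} at radius $2r_{\rm I}$. By \eqref{eq:mono}, $W(\tilde\beta,r_{\rm I})\preceq2Cr_{\rm I}I$. With $\gamma$ a constant multiple of $r_{\rm I}$, the ideal step has gap at least $c/(d\ell^3)$.

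The initial law is uniform on the ball of radius $1/n$ about $\tilde\beta$. On that ball $S\le\min S+d+1$, because $S$ is $\sqrt n$-Lipschitz. The prior term is at most $Cd\ell$ there, by (A5). Hence $U-\min U\le Cd\ell$ on the ball. Also $\int e^{-(U-\min U)}$ is at most twice the volume of the ball of radius $R$. The initial density is therefore at most
\[
2(nR)^de^{Cd\ell}\,\pi\le M\bar\pi,\qquad \log M\le C'd\ell .
\]
After $k$ ideal steps, the distance from $\bar\pi$ is at most $\sqrt M\exp\{-ck/(d\ell^3)\}$. Take $k$ and $\kappa$ to be large constant multiples of $d^2\ell^4$ and $\sqrt{d\ell}$. The mixing, thinning and screening errors are then each at most $\delta$. Two independent runs give a pair $(a,\beta^{(0)})$ within $6\delta$ of $\pi\otimes\pi$. We couple it to an exact such pair.

\textit{Stage II.} By \eqref{eq:event} and (T1), with probability at least $1-2\delta$ the anchor satisfies
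\begin{equation}\label{eq:anchor}
W(a,r_{\rm II})\preceq Cr_{\rm II}I,\qquad
|x_i^\top a-\mu_i|\le\sigma_i\{1+\log(m/\delta)\}\quad\text{for all }i .
\end{equation}
For large $C_2$ this implies \eqref{eq:cover}. Condition on such an anchor. The independent draw $\beta^{(0)}$ can be coupled to a draw from the new $\bar\pi$ with error $\delta$. With $\gamma$ a constant multiple of $r_{\rm II}$, the gap is at least $c\ell^{-3}$. A block of $O(\ell^3)$ ideal steps therefore has operator norm at most $1/2$ on mean-zero functions. Taking $\kappa$ to be a large multiple of $\sqrt\ell$ makes the thinning error over $N\le n^q$ blocks at most $\delta$.

To each ideal output apply, independently, the transition of a maximal coupling from $\bar\pi$ to $\pi$. This changes some output with probability at most $N\delta$. The new sequence is stationary with marginal $\pi$. It obeys the same correlation bound, because conditional expectation contracts $L^2$. The total failure probability is at most $(N+10)\delta\le n^{-q}$. Summing the covariances bounds the variance of a sample average by $3\Var_\pi f/N$. This proves (iii).

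\textit{Cost.} Changing coordinates costs $O(nd^2)$. Computing $g$, the weights and an alias table for selecting $i$ costs $O(nd)$ per stage. A proposal costs $O(d)$, so a step costs $O(\kappa d^2)$ in expectation. Stage I therefore costs $O(d^{9/2}\ell^{9/2})$. An output of Stage II needs $O(\ell^3\kappa d)=O(d\ell^{7/2})$ proposals, and $O(d^2)$ further operations return it to the original coordinates. This proves (i) and (ii).
\end{proof}

\subsection*{A.4 Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix responses as in the preceding proof and an anchor satisfying \eqref{eq:anchor}. The probability of failure is $O(\delta)$. For $y'\in\mathcal Y$, the Lipschitz dependence on the responses gives
\begin{equation}\label{eq:near}
\sup_\beta\bigl|\log\{\pi_{y'}(\beta)/\pi_y(\beta)\}\bigr|\le4\theta r_{\rm II}\max_i|x_i|=o(1).
\end{equation}

\textit{Proof of Part (i).} Let $\mathcal A=\{i:y_i\in J_i\}$. Integration by parts gives
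\[
d=\E_\pi[\nabla U^\top(\beta-\E_\pi\beta)]=\sum_i\Cov_\pi\{V_i'(x_i^\top\beta),x_i^\top\beta\}.
\]
Each term is at most $\theta\sigma_i/2$, because $V_i'$ ranges over an interval of length $\theta$. If $i\notin\mathcal A$, then $V_i'$ is constant on $J_i$, whose complement has probability at most $\delta$ by (T1). The term is then at most $\theta\sigma_i\sqrt\delta$. Consequently
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal A}\theta\sigma_i\ge2d-o(1).
\end{equation}

Fix $i\in\mathcal A$, and let $y^\pm\in\mathcal Y$ have $i$th coordinate $\mu_i\pm3\sigma_i$. When $x_i^\top\beta$ lies between these two values, $\log(\pi_{y^+}/\pi_{y^-})$ is an affine function of $x_i^\top\beta$ with slope $\theta$. This range has $\pi_y$-mass at least $8/9$. The affine function is smaller than $\theta\sigma_i/4$ in absolute value only on an interval of length $\sigma_i/2$, which has mass at most $1/2$ by (T1). So the absolute log-ratio is at least $\theta\sigma_i/4$ on a set of mass at least $1/3$.

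By \eqref{eq:near}, both densities are at least $\pi_y/2$. Using $|s-t|\ge\min(s,t)|\log(s/t)|$, we get
\[
\|\pi_{y^+}-\pi_{y^-}\|_{TV}\ge\theta\sigma_i/48 .
\]
Let $p_i$ be the probability that the procedure reads coordinate $i$ on input $y$. With the same random numbers, its runs on $y$, $y^+$ and $y^-$ coincide until it does so. Accuracy therefore forces $p_i\ge\theta\sigma_i/48-2n^{-2}$. By \eqref{eq:sum}, $\sum_ip_i\ge d/24-o(1)\ge d/25$.

\textit{Proof of Part (ii).} The vector $g$ and the weights are the same for all $y'\in\mathcal Y$, so Stage II depends on its input only through the coordinates it reads. By \eqref{eq:near}, $\Cov(\pi_{y'})\preceq2\Cov(\pi_y)$, and the mean of each $x_j^\top\beta$ moves by at most $2\sigma_j$. For large $C_2$, Proposition~\ref{prop:screen} thus applies to $\pi_{y'}$ with the same windows, and the gap is again at least $c\ell^{-3}$. The initial density $\pi_y$ is at most three times the screened density. By Proposition~\ref{prop:gap}, $O(\ell^4)$ steps give total error at most $3\delta\le n^{-2}$, with $O(d\ell^{9/2})$ expected reads.
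\end{proof}

\section*{Appendix B: Algorithm}

The constants $C_2,C_3,C_4,C_5$ are chosen large, in that order, as functions of $(A,q)$.

\medskip
\noindent\textbf{Input:} the data, $(\tau,K,h,\theta)$, the prior, a fit $\tilde\beta$, and the number of draws $N$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \textbf{Standardize.} Change coordinates so that $\mathcal X^\top\mathcal X=I$, and factor the prior precision into at most $d$ additional rows.

\item \textbf{Stage I.} Set
\[
a=\tilde\beta,\qquad r=C_2\ell\sqrt d,\qquad\gamma=C_3r,\qquad\kappa=C_5\sqrt{d\ell}.
\]
Compute $g$ and the weights $w_i$. Twice, independently, start uniformly in the ball of radius $1/n$ about $\tilde\beta$ and perform $\lceil C_4d^2\ell^4\rceil$ implemented steps, using the acceptance rule \eqref{eq:accept}.

\item \textbf{Stage II.} Let $a$ be the first result of Stage I, and set
\[
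r=C_2\ell,\qquad\gamma=C_3r,\qquad\kappa=C_5\sqrt\ell .
\]
Recompute $g$ and the weights. Starting from the second result, perform $N$ blocks of $\lceil C_4\ell^3\rceil$ implemented steps. After each block, output the position in the original coordinates.
\end{enumerate}

\noindent In either stage, stop and report failure if $\sum_iw_i>\gamma d$. This happens only on the exceptional events in the proof of Theorem~\ref{thm:main}, and it makes the bounds on expected cost unconditional.

\end{document}
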